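\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OBJ}{\mathrm{OBJ}}

\title{Convergence of Band-limited Dictionary Learning\\ via Variable Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dictionary that is invariant under a compact group is computed in practice from only some of the irreducible representations of the group. Ghosh, Low, Soh, Feng and Tan showed that this truncation is consistent: as the band of representations grows, the truncated optimal value increases to the true one, and the true cost of the truncated dictionary decreases to it. We give a shorter proof. Minimizing out the dictionary turns the objective into a series with one term per representation, and each term lies between zero and the energy of the data in that representation. The two limits come from replacing the terms outside the band by these two bounds. The earlier proof relies on a quotient formula for atomic norms and on norm-preserving extension of operators. Ours uses neither, and we show by example that both can fail for infinite bands.
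\end{abstract}

\section{Introduction}

Many methods in signal processing begin by writing a signal as a combination of a few elementary pieces, called atoms. Dictionary learning chooses these atoms by fitting them to examples \cite{OF}. When the signals are functions on a continuum, the fit has to be computed at finite resolution, and one wants to know what is lost in doing so.

\subsection{Group Invariant Dictionary Learning}

If the data has a group of symmetries $G$, it is natural to ask that every translate of an atom be an atom as well. Soh \cite{Soh} formulated this task with finitely many generators, each acted on by an operator that we call a \emph{code}. An atomic norm \cite{CRPW} favors codes that combine few translations. Ghosh, Low, Soh, Feng and Tan \cite{GLSFT} developed the model for functions on a compact group. They make it computable by keeping only a \emph{band} $H$ inside the set $\hat G$ of irreducible representations.

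\subsection{Guarantees for Band-limiting}

The main guarantee of \cite{GLSFT}, stated there as Theorems 4.1 and 4.2, is that the truncated problems approach the full one monotonically from both sides as $H\uparrow\hat G$. Theirs is the only earlier proof we know of. It moves solutions back and forth between the two problems. It first identifies the band-limited atomic norm as a quotient of the full one (Proposition 3.1 and Appendix A there). It then shows that projecting a solution onto the band increases neither this norm nor the objective (Propositions B.1 and B.2). Finally, it extends optimal band-limited codes to $\hat G$ without changing their norms, and compares the objectives a second time.

A related result for a known smooth kernel on the torus, where the problem is convex, was obtained by Catala, Duval and Peyr\'e \cite[Proposition 1]{CDP} using weak-$*$ compactness.

\subsection{Our contributions}

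Our {\bf first contribution} is a proof in which no code is moved from one problem to another. We fix the scalar coefficients $c$ of the translations and minimize over the dictionary. The optimal value on any band becomes
\[
\inf_c\Big\{\lambda|c|+\sum_{\xi\in H}m_\xi(c)\Big\},\qquad 0\le m_\xi(c)\le a_\xi,\qquad \sum_{\xi\in\hat G}a_\xi<\infty,
\]
where $a_\xi$ is the energy of the data at $\xi$. The band now appears only as the range of summation, and the theorem amounts to the Weierstrass $M$-test. The proof never compares the atomic norms of two bands, and it does not need minimizers to exist. It also gives monotonicity from each band to the next, whereas the argument written in \cite{GLSFT} compares each band only with $\hat G$.

The ingredients are not new. Eliminating the linear unknowns of a least squares problem is the variable projection method of Golub and Pereyra \cite{GP}. Minimizing one frequency at a time is how Aldroubi, Cabrelli, Hardin and Molter \cite{ACHM} and Barbieri, Cabrelli, Hern\'andez and Molter \cite{BCHM} find optimal invariant subspaces, in a model with no sparsity penalty. In \cite{GLSFT} itself, the dictionary update of the algorithm splits over representations, Appendix A uses the same coefficients on different bands, and Appendix B contains the gap identity \eqref{eq:gap} below. What we add is the observation that eliminating the dictionary proves the theorem directly.

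Our {\bf second contribution}, which the proof does not use, is an example showing that the step we avoid is a real obstacle. For the operator norm closure, the quotient formula of \cite{GLSFT} is false for some infinite bands. The theorem nevertheless holds for all bands.

\section{Preliminaries}

\subsection{Preliminaries on Group Theory}

Let $G$ be a compact group with normalized Haar measure, acting on $L^2(G)$ by $[\tau(g)f](x)=f(g^{-1}x)$. We need one part of the Peter--Weyl theorem \cite[Chapter 5]{Folland}: there is an orthogonal decomposition
\begin{equation}\label{eq:PW}
L^2(G)=\bigoplus_{\xi\in\hat G}E_\xi,\qquad \tau(g)E_\xi=E_\xi\quad\text{for all }g\in G,
\end{equation}
where $E_\xi$ is spanned by the matrix entries of $\xi$. A \emph{band} is any subset $H\subseteq\hat G$, finite or infinite. We put $L^2(H)=\bigoplus_{\xi\in H}E_\xi$, and write $f_\xi$ and $f_H$ for the components of $f$ in $E_\xi$ and $L^2(H)$.

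\subsection{Preliminaries on Convex Geometry}

For a finitely supported function $u:G\to\mathbb R$, let
\[
\tau(u)=\sum_g u(g)\tau(g),\qquad \|u\|_1=\sum_g|u(g)|.
\]
The convex hull of the operators $\pm\tau(g)$ is $\{\tau(u):\|u\|_1\le1\}$. The \emph{atomic norm} on the band $H$ is the gauge of the closed convex hull of these operators acting on $L^2(H)$. That is, for a bounded operator $\ell$ on $L^2(H)$,
\begin{equation}\label{eq:norm}
\|\ell\|_H=\inf\Big\{t>0:\ \ell\in\mathrm{cl}\,\big\{\tau(u)|_{L^2(H)}:\|u\|_1\le t\big\}\Big\},
\end{equation}
with the closure taken in operator norm. A \emph{code} on $H$ is an operator with $\|\ell\|_H<\infty$.

\section{Framework}

\subsection{Problem Statement}

Fix data $y^{(1)},\dots,y^{(n)}\in L^2(G)$ and parameters $\lambda,\mu_1,\dots,\mu_q\ge0$. The cost on the band $H$ of a dictionary $\Phi=(\phi_1,\dots,\phi_q)\in L^2(H)^q$ is
\begin{equation}\label{eq:J}
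J_H(\Phi)=\inf_{\ell}\Big\{\lambda\sum_{i,j}\|\ell^{(i)}_j\|_H+\frac12\sum_i\Big\|y^{(i)}_H-\sum_j\ell^{(i)}_j\phi_j\Big\|^2+\sum_j\mu_j\|\phi_j\|^2\Big\},
\end{equation}
where the $\ell^{(i)}_j$ range over codes on $H$. Minimizing $J_H$ is the problem analyzed in \cite[Section 4]{GLSFT}.\footnote{There each $\|f_\xi\|^2$ is written as a weight times the squared Frobenius norm of a Fourier coefficient. Rescaling the norm on each $E_\xi$ preserves \eqref{eq:PW}, so our proof applies to any positive weights for which the data has finite norm.} The full problem is the case $H=\hat G$.

\subsection{Band-limited Dictionary Learning}

Two numbers measure the effect of truncation:
\[
\OPT(H)=\inf_{\Phi\in L^2(H)^q}J_H(\Phi),\qquad
\OBJ(H)=\inf_{\Phi\in L^2(H)^q}J_{\hat G}(\Phi).
\]
We call a minimizer $\Phi^H$ of $J_H$ an \emph{optimal dictionary} for $H$. In \cite{GLSFT} the second number is defined as the cost of $\Phi^H$ in the full problem. Theorem \ref{thm:main} shows that the two definitions agree whenever $\Phi^H$ exists.

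The energy of the data at $\xi$, and its energy outside $H$, are
\[
a_\xi=\frac12\sum_i\|y^{(i)}_\xi\|^2,\qquad \epsilon(H)=\sum_{\xi\notin H}a_\xi .
\]
By \eqref{eq:PW}, $\sum_\xi a_\xi=\frac12\sum_i\|y^{(i)}\|^2<\infty$.

\section{Approximation Theoretic Guarantees}

The first result contains Theorems 4.1 and 4.2 of \cite{GLSFT}.

\begin{theorem}\label{thm:main}
If $H_1\subseteq H_2\subseteq\cdots$ are bands with union $\hat G$, then
\[
\OPT(H_k)\uparrow\OPT(\hat G)\qquad\text{and}\qquad\OBJ(H_k)\downarrow\OPT(\hat G).
\]
Moreover, every band $H$ satisfies
\begin{equation}\label{eq:gap}
\OBJ(H)=\OPT(H)+\epsilon(H),
\end{equation}
and every optimal dictionary $\Phi^H$ satisfies $J_{\hat G}(\Phi^H)=\OBJ(H)$.
\end{theorem}

To pass from values to dictionaries, we take the distance and the uniqueness hypothesis from \cite{GLSFT}. With $\pi$ ranging over permutations of $\{1,\dots,q\}$, set
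\[
D(\Phi,\Psi)=\min_{\pi,\ g_1,\dots,g_q\in G}\ \max_j\|\phi_j-\tau(g_j)\psi_{\pi(j)}\|.
\]

\begin{definition}[Canonical Uniqueness]
An optimal dictionary $\Phi^{\hat G}$ is \emph{canonically unique} if there is a function $\delta$, with $\delta(\eta)\downarrow0$ as $\eta\downarrow0$, such that $J_{\hat G}(\Phi)\le\OPT(\hat G)+\eta$ implies $D(\Phi,\Phi^{\hat G})\le\delta(\eta)$.
\end{definition}

\begin{proposition}[{\cite[Proposition 4.3]{GLSFT}}]\label{prop:dict}
Let $H_k\uparrow\hat G$, and let $\Phi^{H_k}$ be optimal dictionaries. If $\Phi^{\hat G}$ is canonically unique, then $D(\Phi^{H_k},\Phi^{\hat G})\to0$.
\end{proposition}

Both results are proved in Appendix \ref{app:main}.

One may ask whether codes could simply have been extended. Proposition 3.1 of \cite{GLSFT} asserts, for every band $H$, that $\|\ell\|_H$ is the infimum of $\|z\|_{\hat G}$ over the extensions $z$ of $\ell$. This is correct for the finite bands used in computation, where the set in \eqref{eq:norm} is already closed. It does not hold in general, as we show in Appendix \ref{app:example}.

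\begin{proposition}\label{prop:example}
There are a compact metrizable abelian group $G$, an infinite band $H$, and a code $\ell$ with $\|\ell\|_H\le1$ such that every extension $z$ of $\ell$ to $L^2(G)$ has $\|z\|_{\hat G}=\infty$.
\end{proposition}

\section{Concluding Remarks}

Once the dictionary is eliminated, band-limiting is the truncation of a uniformly convergent series of non-negative terms. We end with two comments on the scope of this argument.

\textbf{Other settings.} The proof uses the group only through \eqref{eq:PW}. It therefore applies to any orthogonal decomposition of a real or complex Hilbert space into invariant subspaces. This includes functions on homogeneous spaces, and real-valued dictionaries once each $\xi$ is grouped with its conjugate. The proof is also unchanged if the coefficients $u$ are complex, or if the closure in \eqref{eq:norm} is taken in the strong operator topology.

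\textbf{Unit-norm generators.} Like the theorems of \cite{GLSFT}, ours concerns the penalized objective \eqref{eq:J}. Imposing $\|\phi_j\|=1$ instead couples the representations, and the elimination no longer splits term by term.

\appendix

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:dict}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $c=(c^{(i)}_j)$ range over arrays of finitely supported real functions on $G$, and put $|c|=\sum_{i,j}\|c^{(i)}_j\|_1$. For $\Psi\in E_\xi^q$ define
\[
e_\xi(\Psi,c)=\frac12\sum_i\Big\|y^{(i)}_\xi-\sum_j\tau(c^{(i)}_j)\psi_j\Big\|^2+\sum_j\mu_j\|\psi_j\|^2,
\qquad m_\xi(c)=\inf_{\Psi\in E_\xi^q}e_\xi(\Psi,c).
\]
Since $e_\xi(0,c)=a_\xi$ for every $c$,
\begin{equation}\label{eq:M}
0\le m_\xi(c)\le a_\xi .
\end{equation}

First, for every band $H$ and every $\Phi\in L^2(H)^q$,
\begin{equation}\label{eq:series}
J_H(\Phi)=\inf_c\Big\{\lambda|c|+\sum_{\xi\in H}e_\xi(\Phi_\xi,c)\Big\}.
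\end{equation}
Indeed, by \eqref{eq:PW} the sum is the quadratic part of \eqref{eq:J} at the codes $\tau(c^{(i)}_j)$. These codes have atomic norm at most $\|c^{(i)}_j\|_1$, which gives ``$\le$''. By \eqref{eq:norm}, a code of norm less than $t$ is a limit of operators $\tau(u)$ with $\|u\|_1\le t$. The quadratic part is continuous in the codes, which gives ``$\ge$''.

Second, fix $c$ and minimize the sum in \eqref{eq:series} over $\Phi\in L^2(H)^q$. The infimum is at least $\sum_{\xi\in H}m_\xi(c)$. Minimizing the components in a finite set $S\subseteq H$ separately, and setting the others to zero, shows that it exceeds this bound by at most $\sum_{\xi\in H\setminus S}a_\xi$, which can be made arbitrarily small. Exchanging the infima over $\Phi$ and $c$ therefore gives
\begin{equation}\label{eq:OPT}
\OPT(H)=\inf_c\Big\{\lambda|c|+\sum_{\xi\in H}m_\xi(c)\Big\}.
\end{equation}
Because $e_\xi(0,c)=a_\xi$, formula \eqref{eq:series} also shows that $J_{\hat G}=J_H+\epsilon(H)$ on $L^2(H)^q$. This proves \eqref{eq:gap} and the claim about $\Phi^H$, and yields
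\begin{equation}\label{eq:OBJ}
\OBJ(H)=\inf_c\Big\{\lambda|c|+\sum_{\xi\in H}m_\xi(c)+\sum_{\xi\notin H}a_\xi\Big\}.
\end{equation}

Third, enlarge $H$. In \eqref{eq:OPT} this adds terms $m_\xi(c)$, and in \eqref{eq:OBJ} it replaces terms $a_\xi$ by $m_\xi(c)$. By \eqref{eq:M}, $\OPT$ is non-decreasing and $\OBJ$ is non-increasing. The two agree at $\hat G$, so
\[
\OPT(H_k)\le\OPT(\hat G)\le\OBJ(H_k).
\]
The outer terms differ by $\epsilon(H_k)$, which tends to zero because $\sum_\xi a_\xi<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dict}]
Fix $\eta>0$. By Theorem \ref{thm:main}, $J_{\hat G}(\Phi^{H_k})=\OBJ(H_k)\le\OPT(\hat G)+\eta$ for all large $k$. For these $k$ we have $D(\Phi^{H_k},\Phi^{\hat G})\le\delta(\eta)$. Now let $\eta\downarrow0$.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

The example is modeled on a known phenomenon from the theory of tilde algebras \cite{KM,Var}: a uniform limit of a bounded sequence in a restriction algebra need not lie in that algebra. We use the classical uniqueness theorem, which says that an almost periodic function on an abelian group is determined by its Fourier--Bohr coefficients \cite[\S41]{Loomis}.

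\begin{proof}
Let $G=\prod_{r\ge1}(\{\pm1\}\times\mathbb F_2^{2r})$, with elements $g=(s_r,x_r)_{r\ge1}$. The operator $\tau(u)$ multiplies a character $\chi$ by $\hat u(\chi)=\sum_gu(g)\chi(g)$. For diagonal operators, convergence in norm is uniform convergence of the multipliers. Let $H$ consist of the characters
\[
\chi_{r,v}(g)=s_r(-1)^{v\cdot x_r},\qquad r\ge1,\quad v\in\mathbb F_2^{2r}.
\]
For $x=(x',x'')\in\mathbb F_2^r\times\mathbb F_2^r$, let $b_r(x)=(-1)^{x'\cdot x''}$, the standard bent function. Let $\ell$ be the diagonal operator on $L^2(H)$ with multipliers
\[
\ell(\chi_{r,v})=4^{-r}\sum_xb_r(x)(-1)^{v\cdot x}=2^{-r}b_r(v).
\]

First, we bound $\|\ell\|_H$. Let $p_N$ be the law of the following random element of $G$. For $r\le N$, choose $x_r$ uniformly and put $s_r=b_r(x_r)$. For $r>N$, put $x_r=0$ and let all the $s_r$ equal one uniform random sign. Then $p_N$ is finitely supported and $\|p_N\|_1=1$. Also, $\hat p_N(\chi_{r,v})$ equals $\ell(\chi_{r,v})$ for $r\le N$ and vanishes for $r>N$. Hence $\hat p_N\to\ell$ uniformly on $H$, and $\|\ell\|_H\le1$.

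Second, suppose that $z$ extends $\ell$ and $\|z\|_{\hat G}<t<\infty$. Then $z$ is diagonal, and its multiplier is a uniform limit on $\hat G$ of functions $\hat u_k$ with $\|u_k\|_1\le t$. It is thus almost periodic on the discrete group $\hat G$, with Fourier--Bohr coefficients $u(g)=\lim_ku_k(g)$. Fatou's lemma gives $\sum_g|u(g)|\le t$, and the uniqueness theorem gives $z=\hat u$. In particular $\hat u=\ell$ on $H$, so Fourier inversion on $\mathbb F_2^{2r}$ yields
\[
\sum_{g:\,x_r=x}s_r\,u(g)=4^{-r}b_r(x)\qquad\text{for all }r\ge 1,\ x\in\mathbb F_2^{2r}.
\]
Each of the $4^r$ disjoint sets $\{g:x_r=x\}$ therefore carries $|u|$-mass at least $4^{-r}$. A finite set $S\subset G$ meets at most $|S|$ of them, so $\sum_{g\notin S}|u(g)|\ge1-|S|4^{-r}$. Letting $r\to\infty$, we find mass at least $1$ outside every finite set. This contradicts the summability of $u$.
\end{proof}

\end{document}
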